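# Classification of Solution Mappings of Strictly Monotone Parametric Vector Equilibrium Problems with Three Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li and Teo proved that the solution mapping of a strictly monotone parametric generalized vector equilibrium problem is continuous. We determine which mappings occur under their hypotheses when the parameter ranges over a compact subset of a Euclidean space. With at most three criteria, or at most two variables, they are exactly the continuous, uniformly locally connected families of nonseparating plane continua, up to a parameter-preserving homeomorphism of graphs. Every such problem with three criteria is equivalent in this sense to a strictly convex vector optimization problem in two variables with the same ordering cone. The reduction to optimization fails for four criteria. When the ordered space is any separable Banach space, we characterize the solution mappings by parametrizations with convex fibres.

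**Keywords:** Solution mappings; Parametric generalized vector equilibrium problems; Scalarization; Plane continua; Harmonic measure.

## 1 Introduction

Two basic questions about a vector equilibrium problem are what its solution set looks like and how this set moves when the data are perturbed. On the first question, connectedness or path-connectedness has been proved under monotonicity assumptions by Lee, Kim, Lee and Yen [17], Gong [12], and Zhong, Wang and Fan [23]. For convex vector optimization, Luc [18] proved contractibility results, and Hamada et al. [15] showed that the Pareto set of a smooth strongly convex problem is a simplex under a rank condition.

Scalarization has been a main tool for the second question. Cheng and Zhu [6] used it for vector variational inequalities, and Gong [13] and Gong and Yao [14] for single-valued equilibrium problems. Chen, Li and Teo [5] treated strictly monotone set-valued problems. They wrote the solution mapping as a union of continuous selections, one for each weight, and concluded that it is continuous. These results give properties that a solution mapping must have. They do not say which mappings actually occur, or whether the equilibrium model produces any behaviour that optimization does not.

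This paper addresses these converse questions under the hypotheses of [5], for a compact finite-dimensional parameter set. No smoothness or algebraicity is assumed. Two mappings are called equivalent if their graphs are homeomorphic by a map that preserves the parameter. The results are the following.

- A mapping into the plane is a solution mapping if and only if it is a continuous, uniformly locally connected family of nonseparating continua. Up to equivalence, these are also exactly the solution mappings with at most three criteria, in any decision space (Theorem 4.2).
- For each three-dimensional cone we identify the mappings that occur, and all of them come from strictly convex optimization (Theorem 4.1). For the cone $R^3_+$, every problem is equivalent to minimizing $(g-x_1,\,g-x_2,\,g)$, where $g(\cdot,\mu)$ is a single strictly convex function of two variables.
- With four criteria there is a solution set, in Hilbert space, that is not homeomorphic to that of any strictly convex problem with four criteria (Theorem 4.3).
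- For any separable ordered Banach space, the solution mappings are the continuous images of the weight set with convex fibres. Each is equivalent to that of a single-valued vector variational inequality on a fixed set in Hilbert space (Theorem 3.1). We do not obtain an intrinsic topological description in this generality.

The proofs use several ideas from other fields. The description of a single plane continuum as a pinched disc is due to Thurston and Douady [8]. We use harmonic measure to make it depend continuously on a parameter. Our convex potential is modelled on bending along a measured lamination, as in Mess [19]. We also use a theorem of Dyer and Hamstrom [11], and an example of Bing [3] and Armentrout [1].

Section 2 states the problem and the classical facts that we need. Section 3 treats general ordered spaces. Section 4 contains the classification and the counterexample with four criteria.

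## 2 Preliminaries

Throughout, $X$ and $Y$ are nonzero real Hausdorff topological vector spaces, $C\subset Y$ is a pointed closed convex cone, and $e\in\operatorname{int}C$. The parameter set $\Lambda$ is a nonempty compact subset of a Euclidean space. We call $\dim Y$ the number of criteria and $\dim X$ the number of variables.

Let $A:\Lambda\to2^X\setminus\{\emptyset\}$, $A(\Lambda)\subset B\subset X$ and $F:B\times B\times\Lambda\to2^Y\setminus\{\emptyset\}$. The parametric generalized vector equilibrium problem (PGVEP) has the solution mapping
$$S(\mu)=\{x\in A(\mu)\mid F(x,y,\mu)\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in A(\mu)\}.$$
Let $C^*$ be the dual cone and give $W=\{f\in C^*\mid f(e)=1\}$ the weak* topology. Every $f\in W$ satisfies $|f|\le1$ on the neighbourhood $(e-C)\cap(C-e)$ of $0$. Hence the convex set $W$ is equicontinuous and compact. For $f\in W$ put
$$S_f(\mu)=\{x\in A(\mu)\mid f(z)\ge0,\ \forall y\in A(\mu),\ \forall z\in F(x,y,\mu)\}.$$

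**Definition 2.1** (PGVEP) is *admissible* if it satisfies the hypotheses of [5, Theorem 3.2], namely:

(H1) $A$ is continuous with compact values;

(H2) $F$ is upper semicontinuous with compact values;

(H3) $F(x,y,\mu)+F(y,x,\mu)\subset-\operatorname{int}C$ for distinct $x,y\in A(\mu)$;

(H4) for $x,y_1,y_2\in A(\mu)$ and $t\in[0,1]$ there is $y_3\in A(\mu)$ with $tF(x,y_1,\mu)+(1-t)F(x,y_2,\mu)\subset F(x,y_3,\mu)+C$;

(H5) $S_f(\mu)\neq\emptyset$ for all $f\in W$ and $\mu\in\Lambda$.

**Special Cases.** Let $A(\mu)=A_0$ be a fixed compact convex set.

(I) If $F(x,y,\mu)=T(x,\mu)(y-x)$ with each $T(x,\mu)$ linear, then (PGVEP) is a *vector variational inequality*.

(II) A *strictly convex program* is the minimization of a continuous map $\Psi:A_0\times\Lambda\to Y$ over $A_0$, where $f\circ\Psi(\cdot,\mu)$ is strictly convex for all $f\in W$. The choice $F(x,y,\mu)=\Psi(\frac{x+y}2,\mu)-\Psi(x,\mu)$ gives an admissible problem. Here $S_f(\mu)$ consists of the minimizer of $f\circ\Psi(\cdot,\mu)$, so $S(\mu)$ is both the efficient and the weakly efficient solution set.

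**Definition 2.2** Two set-valued mappings on $\Lambda$ are *equivalent* if there is a homeomorphism between their graphs that preserves $\mu$.

The *fibres* of a map $q$ on $P\times\Lambda$ are the sets $\{\lambda\in P\mid q(\lambda,\mu)=x\}$.

**Definition 2.3** Let $P$ be a compact convex set. A *convex parametrization* on $P$ is a continuous map $q$ from $P\times\Lambda$ to a Hausdorff space whose fibres are convex. It *generates* the mapping $\mu\mapsto q(P,\mu)$.

By compactness, the graph of the generated mapping is a quotient of $P\times\Lambda$. Hence two convex parametrizations with the same fibres at every $\mu$ generate equivalent mappings.

A *continuum* is a nonempty compact connected set. A plane continuum is *nonseparating* if its complement is connected.

**Definition 2.4** A mapping $K:\Lambda\to2^{R^2}$ is *regular* if:

(i) each $K(\mu)$ is a nonseparating continuum;

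(ii) $K$ is continuous;

(iii) $K$ is uniformly locally connected: for each $\varepsilon>0$ there is $\delta>0$ such that, for all $\mu$, any two points of $K(\mu)$ at distance less than $\delta$ lie in a subcontinuum of $K(\mu)$ of diameter less than $\varepsilon$.

Let $D$ be the closed unit disc and $\hat R^2=R^2\cup\{\infty\}$.

**Definition 2.5** Let $P\subset R^2$ be a convex body. A *boundary loop* of a regular mapping $K$ is a continuous map $\varphi:\partial P\times\Lambda\to R^2$ with the following property. Each $\varphi(\cdot,\mu)$ takes values in $K(\mu)$ and extends continuously to $\hat R^2\setminus\operatorname{int}P$, fixing $\infty$ and mapping $\hat R^2\setminus P$ homeomorphically onto $\hat R^2\setminus K(\mu)$.

It follows that $\varphi(\partial P,\mu)=\partial K(\mu)$. A radial homeomorphism of the plane transfers boundary loops between $\partial P$ and $\partial D$.

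Two pairs of points of $\partial P$ are *linked* if the four points are distinct and alternate along $\partial P$. Two continua in $P$ that contain linked pairs must meet.

**Proposition 2.1**

(i) [20, §9.3], [21, §2.2] *Every regular mapping has a boundary loop on $\partial D$.*

(ii) [9, Exposé II] *Each component of the interior of a locally connected nonseparating plane continuum is bounded by a Jordan curve. Two such curves share at most one point.*

(iii) (Radó–Kneser–Choquet) [10, §3.1] *The Poisson integral of a homeomorphism of $\partial D$ is a diffeomorphism of $\operatorname{int}D$.*

The loop in (i) is given by the normalized conformal map of the exterior of $D$ onto the exterior of $K(\mu)$. This map extends continuously to $\partial D$ because $K(\mu)$ is locally connected. If $\mu_n\to\mu$, the maps converge locally uniformly by Carathéodory's kernel theorem, and uniform local connectedness makes the convergence uniform on $\partial D$. Where $K(\mu)$ is a point, one takes the constant loop.

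**Proposition 2.2**

(i) (Vietoris–Begle) [4] *A proper surjection between locally compact Hausdorff spaces with contractible fibres induces isomorphisms in Čech cohomology with compact supports.*

(ii) (Moore–Youngs) [7, §25] *Consider an upper semicontinuous decomposition of a closed disc into nonseparating continua, trivial near the boundary. The quotient is a closed disc, and the quotient map is a uniform limit of homeomorphisms.*

(iii) (Dyer–Hamstrom) [11,16] *Let $E\to\Lambda$ be a continuous map of a compact metric space whose fibres $E_\mu$ are closed discs. Suppose that for all $\mu_0$ and $\varepsilon>0$, and all $\mu$ close enough to $\mu_0$, some homeomorphism $E_{\mu_0}\to E_\mu$ moves points by less than $\varepsilon$. Then $E\to\Lambda$ is a locally trivial bundle.*

We also recall that a compact plane set has connected complement if and only if its first Čech cohomology vanishes.

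## 3 Convex Parametrizations

The first lemma follows the argument of [5, Lemma 3.2], with the weight now allowed to vary.

**Lemma 3.1** *Suppose that (PGVEP) is admissible. Then $S_f(\mu)=\{q(f,\mu)\}$, where $q$ is a convex parametrization on $W$ that generates $S$.*

**Proof.** By [5, Proposition 3.3 and Lemma 3.1], each $S_f(\mu)$ is a singleton and $S(\mu)=\bigcup_{f\in W}S_f(\mu)$. The fibres of $q$ are convex because the inequalities defining $S_f(\mu)$ are linear in $f$.

Let $(f_\alpha,\mu_\alpha)\to(f,\mu)$, and put $x_\alpha=q(f_\alpha,\mu_\alpha)$ and $x=q(f,\mu)$. By (H1), every subnet has a further subnet along which $x_\alpha\to y\in A(\mu)$ and some points $\bar x_\alpha\in A(\mu_\alpha)$ converge to $x$. Pick $z_\alpha\in F(x_\alpha,\bar x_\alpha,\mu_\alpha)$. By (H2) we may assume that $z_\alpha\to z\in F(y,x,\mu)$.

Since $f_\alpha(z_\alpha)\ge0$ and $W$ is equicontinuous, $f(z)\ge0$. Also $f\ge0$ on $F(x,y,\mu)$. By (H3), $y=x$. Hence $x_\alpha\to x$. $\square$

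**Lemma 3.2** *A mapping $K:\Lambda\to2^{R^2}$ generated by a convex parametrization $q$ is regular.*

**Proof.** Since the domain of $q(\cdot,\mu)$ is compact and convex, $K$ is continuous and its values are continua. They are nonseparating by Proposition 2.2(i).

Suppose that Definition 2.4(iii) fails for some $\varepsilon$. Then there are $\lambda_n,\lambda_n',\mu_n$ with
$$|q(\lambda_n,\mu_n)-q(\lambda_n',\mu_n)|\to0,\qquad \operatorname{diam}q([\lambda_n,\lambda_n'],\mu_n)\ge\varepsilon.$$
At a cluster point $(\lambda,\lambda',\mu)$ we have $q(\lambda,\mu)=q(\lambda',\mu)$, while $q(\cdot,\mu)$ is not constant on $[\lambda,\lambda']$. This contradicts the convexity of the fibres. $\square$

Lemma 3.1 has a full converse.

**Theorem 3.1** *Suppose that $Y$ is a separable Banach space.*

(i) *Every convex parametrization on $W$ has the same fibres as the parametrization of an admissible vector variational inequality on a fixed compact convex subset of $\ell^2$.*

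(ii) *A mapping $M:\Lambda\to2^X$ is the solution mapping of an admissible problem with cone $C$ if and only if it is generated by a convex parametrization on $W$.*

**Proof.** (i) Let $q$ be the parametrization. Since $W$ is metrizable, $Z=q(W\times\Lambda)$ is compact and metrizable.

Consider triples of continuous functions $u,v:Z\to[0,1]$ and $\chi:\Lambda\to[0,1]$. Call a triple *separated* if $u$ and $v$ have disjoint supports and there is $z\in Y$ such that, for $f\in W$ and $\mu\in\operatorname{supp}\chi$,
$$q(f,\mu)\in\operatorname{supp}u\ \Rightarrow\ f(z)\ge1,\qquad q(f,\mu)\in\operatorname{supp}v\ \Rightarrow\ f(z)\le-1.\tag{1}$$
For $x\ne y$, the fibres of $q(\cdot,\mu)$ over $x$ and $y$ are disjoint compact convex sets, possibly empty. Since $f(e)=1$ on $W$, there is $z$ with $f(z)>1$ on the first and $f(z)<-1$ on the second. By compactness, every triple supported close enough to $x,y,\mu$ is separated.

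Choose a sequence $(u_j,v_j,\chi_j)$ of separated triples that is uniformly dense among all of them, with corresponding vectors $z_j$. We claim that for distinct probability measures $m,m'$ on $Z$ and any $\mu$, some $j$ satisfies
$$\chi_j(\mu)>0,\qquad m(u_j)>m'(u_j),\qquad m(v_j)<m'(v_j).\tag{2}$$
Indeed, the positive and negative parts of $m-m'$ are nonzero and mutually singular. So their supports contain distinct points $x$ and $y$, respectively. There are functions $u,v$, supported arbitrarily near $x,y$, with $(m-m')(u)>0>(m-m')(v)$. The claim follows by density.

Put $\iota(m)=(2^{-j}m(u_j),2^{-j}m(v_j))_{j\ge1}\in\ell^2$. This map is continuous, affine and injective on the probability measures. Its image $A_0$ is compact and convex.

For $a,b\ge0$ let $\theta(a,b)=(b-a)/(a+b)$, with $\theta(0,0)=0$. For $\xi=(a_j,b_j)_j\in A_0$ and $\eta=(a_j',b_j')_j\in\ell^2$, define
$$T(\xi,\mu)\eta=\sum_j\varepsilon_j\chi_j(\mu)\,\Delta_j\,\big(z_j+\theta(a_j,b_j)e\big),\qquad \Delta_j=a_jb_j'-b_ja_j',$$
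where $\varepsilon_j=2^{-j}/(\|z_j\|+\|e\|)$. The functions $a\theta(a,b)$ and $b\theta(a,b)$ are continuous, so $T$ is continuous in operator norm. Since $T(\xi,\mu)\xi=0$, we have $F_0(\xi,\eta,\mu):=T(\xi,\mu)(\eta-\xi)=T(\xi,\mu)\eta$. A direct computation gives
$$F_0(\xi,\eta,\mu)+F_0(\eta,\xi,\mu)=-\sum_{j:\,\Delta_j\ne0}\frac{2\varepsilon_j\chi_j(\mu)\Delta_j^2}{(a_j+b_j)(a_j'+b_j')}\;e.$$
For $\xi\ne\eta$ in $A_0$, this lies in $-\operatorname{int}C$ by (2). Thus (H1)–(H4) hold.

Now let $\xi=\iota(\delta_{q(f,\mu)})$, $\eta\in A_0$ and $\chi_j(\mu)>0$. If $a_j>0$, then $b_j=0$, and the $j$th term of $f(F_0(\xi,\eta,\mu))$ is a positive multiple of $a_jb_j'(f(z_j)-1)$. If $b_j>0$, it is a positive multiple of $-b_ja_j'(f(z_j)+1)$. Both are nonnegative by (1), and all other terms vanish.

Hence $\xi\in S_f(\mu)$. So the problem is admissible, and its parametrization $\iota(\delta_{q(f,\mu)})$ has the same fibres as $q$.

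(ii) Necessity is Lemma 3.1. Conversely, let $q$ generate $M$, and keep the notation above. Choose $x_*\in X\setminus Z$, and put $B=Z\cup\{x_*\}$ and $A(\mu)=M(\mu)\cup\{x_*\}$. For $x,y\in Z$ and a constant $r>0$, set
$$F(x,y,\mu)=\{F_0(\iota(\delta_x),\iota(\delta_y),\mu)\},\quad F(x,x_*,\mu)=\overline{\operatorname{co}}\,F(x,M(\mu),\mu),\quad F(x_*,\cdot,\mu)=\{-re\}.$$
Then (H1) and (H2) hold, (H3) holds for large $r$, and (H4) holds with $y_3=x_*$. Finally $q(f,\mu)\in S_f(\mu)$, so (H5) holds and $S=M$ by Lemma 3.1. $\square$

**Remark 3.1** In this setting, set-valued data, convexlikeness and moving constraints therefore give no new solution mappings up to equivalence. The exact realization in (ii) uses a nonconvex feasible set, as [5] permits.

## 4 Three Criteria or Two Variables

We first move the solution mapping into the plane.

**Lemma 4.1** *Let $q$ be a convex parametrization on a convex body $P\subset R^2$. Then there is a convex parametrization $p:P\times\Lambda\to R^2$ with the same fibres, whose restriction to $\partial P\times\Lambda$ is a boundary loop of the regular mapping $p(P,\cdot)$.*

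**Proof.** Let $D'$ be a closed disc containing $P$ in its interior. In $D'\times\Lambda$, collapse each fibre of $q(\cdot,\mu)$ in $P\times\{\mu\}$ to a point. The equivalence relation is closed, so the quotient $E$ is compact and metrizable. Let $\pi_\mu:D'\to E_\mu$ be the quotient map over $\mu$.

By Proposition 2.2(ii), each $\pi_\mu$ is within $\varepsilon$ of a homeomorphism $\tilde\pi_\mu$. For $\mu$ near $\mu_0$, the map $\pi_\mu$ is within $\varepsilon$ of $\pi_{\mu_0}$. Then $\tilde\pi_\mu\tilde\pi_{\mu_0}^{-1}$ moves points by at most $3\varepsilon$. By Proposition 2.2(iii), $E$ is a disc bundle over $\Lambda$, and its boundary is $\partial D'\times\Lambda$.

After composing with radial extensions of circle homeomorphisms, we may take the local trivializations to be the identity on this boundary. The group of homeomorphisms of $D'$ that fix the boundary is contractible by the Alexander trick. Hence there is a global trivialization $E\to D'\times\Lambda$ that is the identity on the boundary.

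Compose it with the quotient map, drop the $\Lambda$-coordinate, and extend by the identity outside $D'$. This gives a continuous map $p:R^2\times\Lambda\to R^2$ with each $p(\cdot,\mu)$ onto. Its fibres are those of $q$ and the single points outside $P$. The conclusion follows from Lemma 3.2 and invariance of domain. $\square$

Next we show that a regular mapping is determined by the identifications made by its boundary loop.

**Lemma 4.2** *Let $\varphi$ be a boundary loop of $K$ on $\partial D$, and let $G,G'$ be disjoint arcwise connected subsets of $K(\mu)$. Then no pair in $\varphi(\cdot,\mu)^{-1}(G)$ is linked with a pair in $\varphi(\cdot,\mu)^{-1}(G')$.*

**Proof.** Suppose that $\{a,c\}$ and $\{b,d\}$ are such linked pairs, and extend $\varphi(\cdot,\mu)$ as in Definition 2.5. The images of the exterior radial rays at $a$ and $c$, together with an arc or a point in $G$, form a Jordan curve through $\infty$.

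The images of the two open sectors between these rays are connected and miss the curve. Together with the curve they cover a neighbourhood of $\infty$, so they lie on opposite sides of it. But the images of the rays at $b$ and $d$, together with $G'$, join them without meeting the curve. This is a contradiction. $\square$

**Lemma 4.3** *Let $K$ be regular with boundary loop $\varphi$ on $\partial D$. Then $\varphi$ extends to a convex parametrization on $D$ that generates $K$. Its fibres are the convex hulls of the fibres of $\varphi$ and the remaining single points. Consequently, two regular mappings whose boundary loops have the same fibres are equivalent.*

**Proof.** For $x\in\partial K(\mu)$ put $\omega_{x,\mu}=\delta_x$. If $x$ lies in a component $U$ of $\operatorname{int}K(\mu)$, let $\omega_{x,\mu}$ be the harmonic measure of $U$ at $x$. It has no atoms, because $\partial U$ is a Jordan curve. Define
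$$Q(x,\mu)=\Big\{\int_{\partial D}\zeta\,d\nu(\zeta)\ \Big|\ \nu\text{ a probability measure with }\varphi(\cdot,\mu)_*\nu=\omega_{x,\mu}\Big\}.$$
For $x\in\partial K(\mu)$, this is the convex hull of the fibre of $\varphi$ over $x$. We show that the sets $Q(x,\mu)$ are the fibres of the required map.

*Step 1: $Q$ has closed graph.* Let $(x_n,\mu_n)\to(x,\mu)$ with $x_n\in K(\mu_n)$. If $x_n$ is an interior point, let $\psi_n$ be a Riemann map onto its component with $\psi_n(0)=x_n$. Otherwise let $\psi_n\equiv x_n$. In both cases $\omega_{x_n,\mu_n}$ is the image of normalized arc length under the boundary values of $\psi_n$.

The images of the $\psi_n$ have bounded area, so their Taylor coefficients satisfy a uniform bound on $\sum k|a_k|^2$. Hence every subsequence has a further subsequence that converges to some $\psi$, both locally uniformly and in $L^2(\partial D)$.

Since $\varphi$ is continuous, $\partial K(\mu_n)\to\partial K(\mu)$ in the Hausdorff metric. By the kernel theorem, $\psi\equiv x$ if $x\in\partial K(\mu)$. Otherwise $\psi$ is a Riemann map onto the component containing $x$, with $\psi(0)=x$. Thus $\omega_{x_n,\mu_n}\to\omega_{x,\mu}$ weakly. Weak compactness of the measures $\nu$ and continuity of $\varphi$ now show that the graph of $Q$ is closed.

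In Steps 2–4 we fix $\mu$ and omit it.

*Step 2: $Q$ is single-valued and injective on each component $U$ of $\operatorname{int}K$.* Let $\psi:D\to\overline U$ be a Riemann map, extended to a homeomorphism. Choose $\tau:\partial D\to\partial D$ with $\varphi\circ\tau=\psi$. This map is injective.

Let $\zeta_1,\dots,\zeta_4$ be in cyclic order. Apply Lemma 4.2 to the two pairs of opposite arcs into which their images divide $\partial U$. It rules out two of the three ways in which the points $\tau(\zeta_i)$ could form linked pairs. So $\{\tau(\zeta_1),\tau(\zeta_3)\}$ is linked with $\{\tau(\zeta_2),\tau(\zeta_4)\}$. Hence $\tau$ preserves or reverses the cyclic order.

For $y\in\partial U$, Lemma 4.2 also shows that $\varphi^{-1}(\partial U\setminus\{y\})$ lies in one component of $\partial D\setminus\varphi^{-1}(y)$. The complements of these components are pairwise disjoint closed arcs or points. So $\varphi^{-1}(y)$ is a singleton for all but countably many $y\in\partial U$. Since harmonic measure has no atoms, $\nu$ is unique for $x\in U$, and
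$$Q(\psi(z))=\{H(z)\}\qquad(|z|<1),$$
where $H$ is the Poisson integral of $\tau$.

By mollifying a monotone lift of $\tau$, we obtain circle homeomorphisms that converge to $\tau$ almost everywhere. Their Poisson integrals $H_k$ are diffeomorphisms by Proposition 2.1(iii), and $H_k\to H$ locally uniformly.

For each real linear functional $\ell\ne0$, the holomorphic functions $\partial_z(\ell\circ H_k)$ have no zeros. By Hurwitz's theorem, $\partial_z(\ell\circ H)$ either has no zeros or vanishes identically. The latter would make $\ell\circ\tau$ constant almost everywhere, which is impossible for an injective map into a circle. So $H$ is a local diffeomorphism. If it took the same value at two points, then $H_k$ would take this value near both points for large $k$. Hence $H$ is injective.

*Step 3: $Q(x)\cap Q(x')=\emptyset$ for $x\ne x'$.* By Step 2 we may assume that $x$ and $x'$ are not in the same interior component. The supports of $\omega_x$ and $\omega_{x'}$ are points or Jordan curves, and they share at most one point. Delete this point, if there is one, from a support that is a curve. We obtain disjoint arcwise connected sets $G,G'$ of full measure for $\omega_x,\omega_{x'}$, respectively.

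By Lemma 4.2, the sets $\varphi^{-1}(G)$ and $\varphi^{-1}(G')$ have disjoint convex hulls. In finite dimensions, the barycentre of a probability measure lies in the convex hull of any set of full measure. So these two hulls contain $Q(x)$ and $Q(x')$.

*Step 4: the sets $Q(x)$ cover $D$.* The graph of $Q$ projects onto $K$ with compact convex fibres. Its first Čech cohomology therefore vanishes. By Step 3 it is homeomorphic to $\bigcup_xQ(x)$, so this union has connected complement in the plane. It lies in $D$ and contains $\partial D$, and hence equals $D$.

Finally, define $q(\lambda,\mu)=x$ when $\lambda\in Q(x,\mu)$. This map is well defined by Steps 3 and 4, and continuous by Step 1. It has the stated fibres, which depend only on the fibres of $\varphi$. $\square$

The last lemma builds a convex potential with prescribed identifications on the boundary.

**Lemma 4.4** *Let $P\subset R^2$ be a convex body and let $q:P\times\Lambda\to R^2$ be continuous. Suppose that each fibre of $q$ is connected and meets each segment contained in $\partial P$ in a convex set. Then there is a continuous $h:R^2\times\Lambda\to R$ such that:*

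(i) *$h(\cdot,\mu)$ is convex and differentiable, $\nabla h$ is jointly continuous, and $h(\lambda,\mu)/|\lambda|\to\infty$ as $|\lambda|\to\infty$, uniformly in $\mu$;*

(ii) *if $\lambda\ne\lambda'$ and $\nabla h(\lambda,\mu)=\nabla h(\lambda',\mu)$, then $\lambda,\lambda'\in P$;*

(iii) *the restrictions of $\nabla h$ and $q$ to $\partial P\times\Lambda$ have the same fibres.*

**Proof.** Fix $\alpha,\beta\in\partial P$ and $\mu_0$ with $q(\alpha,\mu_0)\ne q(\beta,\mu_0)$. We first construct a function whose gradient separates these two points.

*Step 1: there are extreme points $\alpha',\beta'$ of $P$ such that $[\alpha,\alpha']$ and $[\beta,\beta']$ lie in $\partial P$ and no fibre of $q(\cdot,\mu_0)$ meets both.* Let $[\alpha^-,\alpha^+]$ and $[\beta^-,\beta^+]$ be the smallest faces containing $\alpha$ and $\beta$, oriented counterclockwise. They may be points. If they coincide, take the two subsegments pointing away from each other. A fibre meeting both would contain $\alpha$ and $\beta$.

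Otherwise, suppose that one fibre meets both $[\alpha,\alpha^+]$ and $[\beta,\beta^+]$, and another meets both $[\alpha^-,\alpha]$ and $[\beta^-,\beta]$. These fibres share a point or contain linked pairs, so they are equal. By convexity on the two faces, this fibre contains $\alpha$ and $\beta$, a contradiction. So either $(\alpha^+,\beta^+)$ or $(\alpha^-,\beta^-)$ will do.

*Step 2: a family of chords.* By composing $q$ with a Urysohn function, we obtain a continuous $w:P\times\Lambda\to R$ that is constant on fibres and satisfies
$$w(\cdot,\mu)<0\text{ on }[\alpha,\alpha'],\qquad w(\cdot,\mu)>1\text{ on }[\beta,\beta']$$
for all $\mu$ in an open neighbourhood $N$ of $\mu_0$.

For $\mu\in N$ and $c\in(0,1)$, let $O_c$ be the component of $\{w(\cdot,\mu)<c\}$ containing $\alpha$. Let $J_c=J_c(\mu)$ be the component of $\partial P\setminus O_c$ containing $\beta$. It is a closed arc. Its endpoints are limits of points of $O_c\cap\partial P$, and $w=c$ at both of them.

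The two open arcs between these endpoints contain the extreme points $\alpha'$ and $\beta'$. So the chord joining the endpoints passes through $\operatorname{int}P$. Let $\ell_{c,\mu}$ be the affine function with unit gradient that vanishes on this chord and is positive at $\beta$. The chords have three properties.

(a) For fixed $\mu$ they are pairwise disjoint. Indeed, the arcs $J_c$ are nested, and their endpoints differ for different $c$.

(b) If $\mu_n\to\mu\in N$, then $\ell_{c,\mu_n}\to\ell_{c,\mu}$ for all but countably many $c$. Indeed, for small $\delta>0$ and large $n$ we have $J_{c+\delta}(\mu)\subset J_c(\mu_n)\subset J_{c-\delta}(\mu)$, and the endpoints are monotone in $c$.

(c) If $\gamma,\gamma'\in\partial P$ lie in one fibre $\Phi$ on which $w\ne c$, then both or neither belong to $J_c$. Otherwise $\{\gamma,\gamma'\}$ is linked with a pair of points of $O_c$ near the two endpoints. A path in $O_c$ joining that pair meets $\Phi$. Hence $\Phi\subset O_c$, although $\Phi$ meets $J_c$.

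*Step 3: bending along the chords.* Let $d(\lambda)=\operatorname{dist}(\lambda,P)$ and
$$k_{c,\mu}=\tfrac12\Big(\ell_{c,\mu}+\sqrt{\ell_{c,\mu}^2+d^4}\Big).$$
This function is nonnegative. It is convex, because the square root is the Euclidean norm of the pair of nonnegative convex functions $(|\ell_{c,\mu}|,d^2)$. It equals $\max(\ell_{c,\mu},0)$ on $P$. Off the chord it is continuously differentiable, with $|\nabla k_{c,\mu}|\le1+d$.

Choose a continuous $\chi:\Lambda\to[0,1]$ supported in $N$ with $\chi(\mu_0)=1$, and put
$$h_0(\lambda,\mu)=\chi(\mu)\int_0^1k_{c,\mu}(\lambda)\,dc.$$
By (a), (b) and dominated convergence, $h_0$ is differentiable in $\lambda$, and $h_0$ and $\nabla h_0$ are jointly continuous. By (c), $\nabla h_0$ is constant on the intersection of each fibre with $\partial P$. Since $\ell_{c,\mu_0}(\alpha)<0<\ell_{c,\mu_0}(\beta)$,
$$\langle\nabla h_0(\beta,\mu_0)-\nabla h_0(\alpha,\mu_0),\,\beta-\alpha\rangle>0.\tag{3}$$

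*Step 4: summation.* Inequality (3) persists near $(\alpha,\beta,\mu_0)$. So countably many such functions $h_1,h_2,\dots$ suffice to give (3) at every triple with $q(\alpha,\mu)\ne q(\beta,\mu)$. Choose closed discs $D_i$ with intersection $P$, and set
$$h(\lambda,\mu)=\sum_i2^{-i}\operatorname{dist}(\lambda,D_i)^2+\sum_j2^{-j}h_j(\lambda,\mu).$$
Both series and their gradients converge locally uniformly. The first sum grows quadratically, which gives (i). It is not affine on any nondegenerate segment that leaves $P$, which gives (ii). Its gradient vanishes on $P$. So (iii) follows from Step 3 and the monotonicity of each $\nabla h_j$. $\square$

When $\dim Y=3$, fix a basis $e_1,e_2,e$ of $Y$ and identify $f\in W$ with $\lambda=(f(e_1),f(e_2))$. Since $C$ is closed and pointed, $W$ becomes a convex body in $R^2$.

**Theorem 4.1** *Suppose that $\dim Y=3$. For a set-valued mapping $M$ on $\Lambda$, the following statements are equivalent:*

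(i) *$M$ is equivalent to the solution mapping of an admissible problem with cone $C$;*

(ii) *$M$ is equivalent to a regular mapping with a boundary loop on $\partial W$ whose fibres meet each segment of $\partial W$ in convex sets;*

(iii) *$M$ is equivalent to the solution mapping of a strictly convex program with cone $C$, on a closed disc in $R^2$, with objective*
$$\Psi(x,\mu)=g(x,\mu)e-x_1e_1-x_2e_2,\tag{4}$$
*where $g$ is continuous and strictly convex in $x$.*

**Proof.** Lemmas 3.1 and 4.1 show that (i) implies (ii). Special Case (II) shows that (iii) implies (i).

Assume (ii), with regular mapping $K$ and boundary loop $\varphi$. Transfer $\varphi$ to $\partial D$, apply Lemma 4.3, and transfer back. This extends $\varphi$ to a continuous map on $W\times\Lambda$ with connected fibres. Let $h$ be given by Lemma 4.4, and put $K'(\mu)=\nabla h(W,\mu)$.

The gradient of a convex function has convex fibres, so $K'$ is regular by Lemma 3.2. By Lemma 4.4(i), $\nabla h(\cdot,\mu)$ is proper and onto. By Lemma 4.4(ii) and invariance of domain, it maps $R^2\setminus W$ homeomorphically onto $R^2\setminus K'(\mu)$. Thus $\nabla h$ restricts to a boundary loop of $K'$ with the same fibres as $\varphi$. By Lemma 4.3, $K$ and $K'$ are equivalent.

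Define
$$g(x,\mu)=\max_{\lambda\in R^2}\{\langle\lambda,x\rangle-h(\lambda,\mu)\}.$$
This function is finite and jointly continuous by Lemma 4.4(i). It is strictly convex in $x$ because $h(\cdot,\mu)$ is differentiable [22, Theorem 26.3].

For the objective (4) we have $f(\Psi(x,\mu))=g(x,\mu)-\langle\lambda,x\rangle$, whose unique minimizer over $R^2$ is $\nabla h(\lambda,\mu)$. On any closed disc containing $K'(\Lambda)$, the solution mapping is therefore $K'$. $\square$

The Lorentz cone is $\{z\in R^3\mid z_3\ge\sqrt{z_1^2+z_2^2}\}$. With $e=(0,0,1)$ its weight set is $D$, whose boundary contains no segment.

**Theorem 4.2** *A mapping $K:\Lambda\to2^{R^2}$ is the solution mapping of an admissible problem with $X=R^2$ if and only if it is regular. Moreover, the following four classes coincide up to equivalence:*

(i) *solution mappings of admissible problems with at most three criteria;*

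(ii) *solution mappings of admissible problems with at most two variables;*

(iii) *regular mappings;*

(iv) *solution mappings of strictly convex programs (4) with the Lorentz cone.*

**Proof.** A solution mapping in the plane is regular by Lemmas 3.1 and 3.2. Conversely, a regular mapping is generated by a convex parametrization on $D$, by Proposition 2.1(i) and Lemma 4.3. By Theorem 3.1(ii) it is a solution mapping for the Lorentz cone. This proves the first assertion, and shows that (ii) is contained in (iii).

If $\dim Y\le3$, then $W$ is an affine image of a planar convex body. So $S$ is generated by a convex parametrization on that body, and Lemma 4.1 shows that (i) is contained in (iii).

By Proposition 2.1(i) and Theorem 4.1, (iii) is contained in (iv). Finally, (iv) is contained in both (i) and (ii). $\square$

The following example shows that uniform local connectedness cannot be omitted, even when every value is an arc.

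**Example 4.1** *Let $\Lambda=[0,1]$, and let $K(\mu)$ be the union of the segments from the origin to $(1,0)$ and to $(1,\mu)$. This mapping is continuous, and it is a union of continuous selections. For $\mu>0$, every subcontinuum containing both endpoints contains the origin, so $K$ is not regular. By Lemmas 3.1 and 3.2, it is not equivalent to the solution mapping of any admissible problem.*

We now show that the reduction to optimization in Theorem 4.1 does not extend to four criteria.

**Theorem 4.3** *Suppose that $\dim Y=4$ and that $\Lambda$ is a point. There is an admissible vector variational inequality on a compact convex subset of $\ell^2$ whose solution set does not embed in $R^3$. This set is not homeomorphic to the solution set of any strictly convex program with at most four criteria.*

**Proof.** Bing [3] constructed an upper semicontinuous decomposition $\mathcal G$ of $R^3$ into points and straight segments, with all the segments in a bounded set. Armentrout [1] proved that $R^3/\mathcal G$ is not homeomorphic to $R^3$. It is then not a manifold, because a cellular decomposition of a 3-manifold that yields a 3-manifold preserves its homeomorphism type [2].

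After a similarity, the segments lie in a compact subset of the interior of the three-dimensional body $W$. The quotient map $q:W\to W/\mathcal G$ is a convex parametrization. By Theorem 3.1(i), $W/\mathcal G$ is homeomorphic to the solution set of a problem of the stated kind.

Suppose that $j:W/\mathcal G\to R^3$ is an embedding. Let $y\in jq(\operatorname{int}W)$, and let $O$ be an open ball about $y$ that misses $jq(\partial W)$. The set $V=(jq)^{-1}(O)$ is nonempty and open in $R^3$. By Proposition 2.2(i),
$$H^3_c(O\cap jq(W))\cong H^3_c(V)\ne0.$$
A proper closed subset of $O$ has $H^3_c=0$, so $O\subset jq(W)$. Thus $jq(\operatorname{int}W)$ is open in $R^3$. It follows that $R^3/\mathcal G$ is a manifold, a contradiction.

In a strictly convex program, each solution is the unique minimizer of some $f\circ\Psi$ with $f(e)=1$. Hence the values of $\Psi$ at distinct solutions cannot differ by a multiple of $e$. So the solution set embeds in $Y/Re$, which has dimension at most three. $\square$

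**Remark 4.1** The results of [5,6,13] give continuity properties of the solution mapping, and those of [12,17,23] give connectedness properties of its values. For admissible problems with at most three criteria or at most two variables, Theorem 4.2 lists all the topological restrictions. Equivalence need not preserve distances or the individual selections $S_f$, so the theorem makes no claim about rates of continuity.

We end with two consequences. The first is Theorem 4.1 with $e=(1,1,1)$. The second follows from Theorems 4.1 and 4.2 when $\Lambda$ is a point.

**Corollary 4.1** *Suppose that (PGVEP) is admissible and $C=R^3_+$. Then there is a continuous function $g$ on $R^2\times\Lambda$, strictly convex in $x$, such that $S$ is equivalent to the Pareto solution mapping of*
$$\min_{x\in A_0}\ \big(g(x,\mu)-x_1,\ g(x,\mu)-x_2,\ g(x,\mu)\big),$$
*where $A_0$ is a closed disc.*

**Corollary 4.2** *Up to homeomorphism, the solution sets of admissible problems with at most three criteria are exactly the locally connected nonseparating plane continua. Those occurring for $C=R^3_+$ are exactly the ones with a boundary loop that traverses three arcs in succession, where an arc may reduce to a point.*
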